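# Distributed, Private, Sparse Histograms without Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $(\varepsilon,\delta)$-differentially private (DP) histograms over a large domain $D$, computed by two semi-honest servers, either of which may collude with clients. Bell et al. (CCS 2022) obtain error independent of $|D|$ from public-key cryptography. Without it, the known protocols either communicate a superpolynomial number of bits in $\log|D|$ or have error of order roughly $\sqrt{\log|D|}$ or more.

We show that this trade-off is not inherent. We give an unconditionally private protocol whose cost is polynomial in $\log|D|$, $1/\varepsilon$, $1/\delta$ and the number $n$ of clients, and whose $\ell_\infty$-error is
$$O\!\left(\frac1\varepsilon\log^3\frac{n\log|D|}{\varepsilon\delta}\right).$$
This improves the dependence on the input length exponentially. Each client sends one message to each server, and stays private against a computationally unbounded server that colludes with all other clients. The main tool is a tensor-product code that lets a server impersonate a holder of a long string while knowing only a short linear measurement of it.

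## 1 INTRODUCTION

Telemetry systems often need to find the popular values in a population of users. Differential privacy limits what the result reveals about any one user, and the *two-server model* avoids a trusted curator: each client splits its report between two servers that do not collude with each other. A server can enroll clients of its own, so privacy should also survive collusion between a server and clients.

**Sparse histograms.** Let $D=\{0,1\}^d$. A trusted curator can release a histogram with error $O(\log(1/\delta)/\varepsilon)$ for every $d$ [18]. Bell et al. [5] match this bound with two servers at linear cost, using the homomorphic properties of ElGamal encryption. They contrast their result with the symmetric-key protocol of Boneh et al. [9], which discovers a string one bit at a time and spends privacy budget on every bit.

It is natural to suspect that public-key cryptography is what makes the difference. A server and its clients form a dishonest majority, so generic information-theoretic secure computation is unavailable. For other tasks, privacy against unbounded parties provably costs accuracy [12, 20].

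**Our contributions.** We show that, up to polylogarithmic factors in the error and polynomial factors in the cost, no assumption is needed.

**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\lambda=\lceil\log_2(nd/\varepsilon\delta)\rceil$. There is a public-coin protocol for $n$ clients with inputs in $\{0,1\}^d$ and two servers, all semi-honest, with the following properties.*

1. *It is $(\varepsilon,\delta)$-DP against either server, even if that server is computationally unbounded and colludes with all other clients (Definition 5).*
2. *With probability at least $1-\delta$, it lists every string held by at least $k=O(\lambda^3/\varepsilon)$ clients, lists no string that nobody holds, and reports each listed count with error $O(\log(1/\delta)/\varepsilon)$.*
3. *Each client sends one message to each server, and the servers interact for $O(\lambda^2)$ rounds. Communication and computation are $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$.*

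For constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, the error is $O(\log^3 n)$ for strings of any polynomial length. At length $d=n^2$, an error bound of $\sqrt d$ is already vacuous.

Theorem 1 is a feasibility result. Its cost is a polynomial of large degree, and its threshold $k$ is above the central-model optimum. The protocol of [5] is better in both respects, under a computational assumption.

**Related work.** Balcer and Cheu [1] obtain domain-independent error in the shuffle model, with communication linear in $|D|$. The low-communication shuffle protocols of Ghazi et al. [16] have error polynomial in $d$. Chen et al. [11] obtain error $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ from secure aggregation. To our knowledge, no earlier polynomial-communication protocol for our threat model avoids both public-key cryptography and a polynomial dependence of the error on $d$, when $\delta\ll1/n$.

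Collusion is the source of the difficulty. Any central mechanism can be emulated unconditionally with an honest majority [6], or in the shuffle model when the analyzer colludes with no client [8].

We borrow several ingredients:

- Truncated Laplace numbers of dummy reports are used as in [5].
- Anonymous delivery is a DC-net [10].
- Our transfers combine precomputed oblivious transfer [2] with splitting of the choice bit [14].
- Our garbling of codes follows code-based secret sharing [19] and matrix randomization [17]. Its guarantee is in the style of non-interactive secure computation [3].
- Shrinking an interval privately over several rounds appears in [7].

The new components are the code of Lemma 7, the use of isotropic vectors to calibrate it, and the protocol built on them.

## 2 BACKGROUND & MODEL

### 2.1 Privacy

We write $X\equiv_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for every event $E$, and symmetrically. The distribution $\mathrm{TDLap}(b,B)$ has mass proportional to $e^{-|z|/b}$ on the integers $|z|\le B$.

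**Lemma 2.** *Let $\varepsilon',\delta'\in(0,1]$, let $\rho\ge1$ be an integer, and put $G=\lceil1+\ln(2/\delta')/\varepsilon'\rceil$. Let $\xi$ have independent $\mathrm{TDLap}(\rho/\varepsilon',\rho G)$ entries. Then $\xi\equiv_{\varepsilon',\delta'}\xi+y$ for every integer vector $y$ with $\|y\|_1\le\rho$.*

*Proof.* On the common support, the likelihood ratio is at most $e^{\varepsilon'}$. Coordinate $j$ leaves the common support at $|y_j|$ values, each of unnormalized mass at most $e^{-\varepsilon'(G-1)}\le\delta'/2$. The normalizer is at least $(2\rho+1)/e\ge\rho/2$. A union bound finishes the proof. □

We use basic adaptive composition, in which the parameters add, and the advanced composition theorem in the following form.

**Lemma 3** ([15, Theorem 3.20]). *Suppose two processes generate a sequence of values. Given any common history, the next value has the same law in both, except in at most $J$ steps, where the two laws are $(\varepsilon_0,\delta_0)$-indistinguishable with $\varepsilon_0\le1$. Then for every $\delta'>0$ the sequences are $\big(\varepsilon_0\sqrt{2J\ln(1/\delta')}+2J\varepsilon_0^2,\ J\delta_0+\delta'\big)$-indistinguishable.*

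### 2.2 Security

The servers are P1 and P2. A *pad* consists of two uniform strings $z_0,z_1$ held by P2, and a uniform bit $\gamma$ together with $z_\gamma$ held by P1. Whoever created the pad knows all of it.

A *transfer* consumes a nonempty family of fresh pads, indexed by $j$. P2 holds messages $M_0,M_1$, and P1 holds a bit $b$.

1. P1 picks random bits $b_j$ with XOR $b$, and sends $\eta_j=b_j\oplus\gamma_j$.
2. P2 picks random strings $y_j$ with XOR $M_0$. For each $j$ and $a\in\{0,1\}$, it sends $z_{j,\eta_j\oplus a}\oplus y_j\oplus a(M_0\oplus M_1)$.
3. P1 decrypts the strings with $a=b_j$. Their XOR is $M_b$.

**Lemma 4.** *A transfer has the following properties.*

1. *If P1 knows only its own part of every pad, its view can be simulated from $b$, $M_b$ and those parts.*
2. *If P1 created one of the pads, it can compute both messages.*
3. *If some $\gamma_j$ is unknown to P2, then P1's message is uniform and independent of $b$.*

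*Proof.* In (1), the decrypted strings are uniform subject to having XOR $M_b$, and the others are masked by unknown uniform strings. In (2), P1 decrypts both strings for that pad and obtains $M_0\oplus M_1$. In (3), all $b_{j'}$ with $j'\ne j$ are uniform, and $\gamma_j$ masks $b_j$. □

### 2.3 Setting & Threat Model

All parties follow the protocol and communicate over private channels. A random hash function is published before the clients report. We use the information-theoretic notion of distributed DP [4].

**Definition 5.** For a server P and a client $i$, let $\mathrm{View}_{\mathrm P,i}$ consist of the public coins, P's coins and received messages, the inputs and coins of all clients other than $i$, and the output. A protocol is $(\varepsilon,\delta)$-DP if, for all P and $i$, the laws of $\mathrm{View}_{\mathrm P,i}$ on any two datasets that differ only at $i$ are $(\varepsilon,\delta)$-indistinguishable.

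Privacy against smaller coalitions follows by post-processing.

## 3 TARGET FUNCTIONALITY & BASELINES

The target is a stability-based histogram [18]: release a string and its noisy count when that count passes a threshold.

### 3.1 Dense Aggregation

Clients can secret-share one-hot vectors, as in Prio [13], and each server can add bounded noise. The error is independent of $d$, but the communication is at least $2^d$.

Hashing the inputs to $O(n^2/\delta)$ *tags* makes the cost polynomial and still gives all the counts. What remains is to recover the string behind a popular tag.

### 3.2 Recovery in Pieces

The holders of a popular tag can vote on their string, $\ell$ bits at a time. This costs a factor $2^\ell$ in communication. Composition over the $d/\ell$ votes costs a factor of about $\sqrt{d/\ell}$ in error.

Alternatively, one randomly chosen holder can supply the whole string. With $k$ holders, this exposes each of them with probability $1/k$, so it requires $k\ge1/\delta$.

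## 4 TECHNICAL OVERVIEW

Fix a popular tag with string $x$. Its reports are delivered anonymously, mixed with dummies from both servers. To protect an honest report from P1, we want P2's dummies to behave like real holders of $x$. The obstacle is that P2 does not know $x$, while P1's coalition does.

**Merging.** We combine a short random chain of reports, two at a time, into one sharing of $x$, and open only that sharing. A merge must make two situations look alike to someone who controls its right input. In the first, the left input is a real holder. In the second, it is a dummy, and the right input is simply passed through. The same must hold with the sides exchanged.

**Weights.** P2 assigns a random weight $r(t,a)$ to each bit value $a$ at each position $t$. A real holder gives P1 these weights, decreased by one wherever $a\ne x_t$. A dummy gives them unchanged. The weights are noisy enough to hide this difference.

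In both cases the total weight $\tau$ of $x$ is the same. We construct a code that, once one input is fixed to $x$, depends only on $\tau$ and the weights that P1 received. Hence P2 can simulate that input knowing only the number $\tau$.

**Calibration.** P2 must learn $\tau$ exactly, and neither server may see the other's weights. We use a bilinear form for which the difference between the two weight vectors is isotropic. The servers then obtain $\tau$ from $O(\lambda)$ noisy measurements. Altogether, privacy budget is spent on $O(\lambda^3)$ measurements, where voting spends it on about $d$.

## 5 OUR PROTOCOLS

**Notation.** A *literal* is a pair $(t,a)\in[d]\times\{0,1\}$, and $\bar a=1-a$. The literals of $x$ are the pairs $(t,x_t)$. For integer vectors indexed by literals, define
$$p[x]=\sum_t p(t,x_t),\qquad \langle p,q\rangle=\sum_{t,a}p(t,a)\,q(t,\bar a).$$
Let $v_x$ be the indicator vector of the literals *not* in $x$, and let $\mathbf e$ be the indicator of $\{(1,0),(1,1)\}$. The form is symmetric, and
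$$\langle p,v_x\rangle=p[x],\qquad \langle v_x,v_x\rangle=v_x[x]=0,\qquad \mathbf e[x]=1.\tag{1}$$

**Parameters.** Put $\varepsilon_1=\varepsilon/4$, $\delta_1=\delta/100$ and $J=C\lambda^3$, for a large absolute constant $C$. Let
$$\varepsilon_0=\frac{\varepsilon_1}{\sqrt{8J\ln(1/\delta_1)}},\qquad \delta_0=\frac{\delta_1}{J},\qquad m=\Big\lceil\log_2\frac n{\delta_1}\Big\rceil,$$
$$\Delta=\Big\lceil1+\frac{\ln(2/\delta_1)}{\varepsilon_1}\Big\rceil,\qquad \Gamma=\Big\lceil1+\frac{\ln(2/\delta_0)}{\varepsilon_0}\Big\rceil,$$
$$k=32(\Gamma+m\Delta),\qquad H=2d\Gamma+2.$$
Then $k=O(\lambda^3/\varepsilon)$. Write $\mathcal N(\rho)=\mathrm{TDLap}(\rho/\varepsilon_0,\rho\Gamma)$. By Lemma 2, this noise hides integer shifts of $\ell_1$-norm at most $\rho$, with parameters $(\varepsilon_0,\delta_0)$.

### 5.1 The Merging Code

Let $\Omega=[d]\times\{0,1\}\times[H]$, so that each literal owns $H$ coordinates. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge|\Omega|$, and fix distinct $\alpha_\omega\in\mathbb F$ for $\omega\in\Omega$.

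**Garbling.** A *code* is a linear space of words. A word consists of named *blocks* in $\mathbb F^{|\Omega|^2}$ and *outputs* $o_1,\dots,o_d\in\mathbb F$. Shorter blocks are padded with zeros. Two codes are *equivalent*, written $\sim$, if one is obtained from the other by an invertible linear map on each block and each output. To *shorten* a code to a set $B$ of blocks, keep the words that vanish on all other blocks, and delete those blocks.

To *garble* a code of length $N$, first apply independent uniform invertible maps to its blocks and outputs. Then sample a matrix whose $N+\nu$ rows are independent and uniform in the dual of the resulting code, where $\nu=\lceil\log_2(nm^2/\delta_1)\rceil$. The columns of a block are its *label*. The columns of the outputs are the *header*.

**Lemma 6.** *The joint law of the header and the labels of $B$ depends only on the equivalence class of the code shortened to $B$. Except with probability $2^{-\nu}$, the kernel of these columns belongs to that class.*

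*Proof.* The projection of the dual code onto $B$ and the outputs is the dual of the shortened code. So the restricted rows are independent and uniform in that dual. The random maps make the shortened code uniform in its class. The rows fail to span its dual only if a nonzero functional vanishes on all of them, which has probability at most $|\mathbb F|^{N}|\mathbb F|^{-N-\nu}$. □

**Weighted Reed–Solomon codes.** For a weight vector $p$ with entries in $[H]$, let $K(p,\tau)$ be the space of $g\in\mathbb F^\Omega$ such that
$$g(t,a,l)=0\ \text{ for } l>p(t,a),\qquad \sum_\omega g(\omega)\,\alpha_\omega^j=0\ \text{ for }0\le j\le\tau-2.$$
Any $\tau-1$ columns of this Vandermonde system are independent. This gives the following fact.

> $(\ast)$ If $p[x]=\tau$, the vectors of $K(p,\tau)$ supported on the literals of $x$ form a line. Its generator is nonzero at $(t,x_t,l)$ for all $t$ and all $l\le p(t,x_t)$.

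**The codes.** Fix a mask $\pi\in\{0,1\}^d$ and put $a_t=\bar\pi_t$. Let $r_L,r_R$ have entries in $[2,H]$, and let $\tau_L,\tau_R$ be positive integers. Write $\mathrm{top}_\sigma(t,a)=(t,a,r_\sigma(t,a))$ for $\sigma\in\{L,R\}$, and $\beta_t=(t,a_t,1)$.

The *two-sided code* $\mathcal C_{LR}$ has one word for each matrix $F\in\mathbb F^{\Omega\times\Omega}$ whose columns lie in $K(r_R,\tau_R)$, whose rows lie in $K(r_L,\tau_L)$, and which satisfies
$$F\big(\mathrm{top}_R(t,a),\mathrm{top}_L(t,\bar a)\big)=0\quad\text{for all }t,a.\tag{2}$$
Block $L_{t,a}$ consists of the rows of $F$ owned by $(t,a)$, and block $R_{t,a}$ consists of the columns owned by $(t,a)$. The outputs are
$$o_t=F(\beta_t,\beta_t)+F\big(\mathrm{top}_R(t,\bar a_t),\beta_t\big)+F\big(\beta_t,\mathrm{top}_L(t,\bar a_t)\big).\tag{3}$$

The *one-sided code* $\mathcal C_R(w,\tau)$ has one word for each $g\in K(w,\tau)$. It has a single left block $L_t=g$ for each $t$. Block $R_{t,a}$ is the restriction of $g$ to the literal $(t,a)$, and $o_t=g(\beta_t)$. The code $\mathcal C_L(w,\tau)$ is its mirror image.

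For $u\in\{0,1\}^d$, the code $\mathcal C_\emptyset(u)$ is spanned by one word, whose blocks $L_t,R_t$ are all nonzero and whose outputs are $u$.

We write $\mathcal C|_{L=x}$ for the code obtained by shortening away the blocks $L_{t,\bar x_t}$ and renaming $L_{t,x_t}$ as $L_t$. We define $\mathcal C|_{R=x}$ in the same way. The next lemma is the core of the paper.

**Lemma 7.**

1. *If $r_L[x]=\tau_L$ and $r_R[x]=\tau_R$, then*
$$\mathcal C_{LR}|_{L=x}\sim\mathcal C_R(r_L-v_x,\tau_L),\qquad \mathcal C_{LR}|_{R=x}\sim\mathcal C_L(r_R-v_x,\tau_R).$$
2. *If $w[x]=\tau$, then $\mathcal C_R(w,\tau)|_{R=x}$ and $\mathcal C_L(w,\tau)|_{L=x}$ are equivalent to $\mathcal C_\emptyset(x\oplus\pi)$.*

*Proof.* (1) In a word that survives the shortening $L=x$, every column of $F$ is supported on the literals of $x$. By $(\ast)$, we have $F=fg^{\mathsf T}$, where $f$ is a fixed generator of the corresponding line in $K(r_R,\tau_R)$. The condition on rows says that $g\in K(r_L,\tau_L)$.

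For $a=\bar x_t$, constraint (2) holds automatically. For $a=x_t$, we have $f(\mathrm{top}_R(t,x_t))\ne0$, so (2) says that $g(\mathrm{top}_L(t,\bar x_t))=0$. Thus $g$ ranges exactly over $K(r_L-v_x,\tau_L)$.

The vector $f$ is nonzero on every literal of $x$, so block $L_{t,x_t}$ is an injective linear function of $g$. Likewise, $R_{t,a}$ is an injective linear function of the restriction of $g$ to $(t,a)$. Two injections of one space into $\mathbb F^{|\Omega|^2}$ differ by an invertible map. Hence the blocks agree with those of $\mathcal C_R$ up to equivalence.

It remains to check the outputs (3).

- If $x_t=a_t$, the second term vanishes because $f$ is zero on $(t,\bar a_t)$. The third vanishes because $g(\mathrm{top}_L(t,\bar x_t))=0$. So $o_t=f(\beta_t)\,g(\beta_t)$.
- If $x_t=\bar a_t$, then $f(\beta_t)=0$. So $o_t=f(\mathrm{top}_R(t,x_t))\,g(\beta_t)$.

In both cases $o_t$ is a fixed nonzero multiple of $g(\beta_t)$, which proves the first equivalence. Transposing $F$ and exchanging $L$ with $R$ preserves (2) and (3), and gives the second.

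(2) By $(\ast)$, the shortened code is a line, and every block of its generator is nonzero. Its output $g(\beta_t)$ is nonzero exactly when $a_t=x_t$, that is, when $x_t\oplus\pi_t=1$. □

### 5.2 Calibration Protocol

Suppose that $c$ clients hold $x$, and that the servers know a number $\hat c\ge k$ with $c\le\hat c\le c+4\Delta$. They hold a *reference pair*: P2 has a vector $s$, and P1 has $s^*=s+cv_x$. We use calibration in two ways.

**(A) Computing $\tau=s[x]$.** Given a common estimate $\hat\tau$, the servers locally compute the integers
$$A_1=\tfrac12\langle s^*-\hat\tau\mathbf e,\ s^*-\hat\tau\mathbf e\rangle,\qquad A_2=\tfrac12\langle s-\hat\tau\mathbf e,\ s-\hat\tau\mathbf e\rangle.$$
Once $\tau$ is known, they subtract $\tau\mathbf e$ from $s$ and $s^*$. From then on, $s[x]=0$.

**(B) Computing $\tau=r[x]$.** Here P2 has $r$, and P1 has $w\in\{r,\ r-v_x\}$, so $\tau=w[x]$ as well. They locally compute
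$$A_1=\langle w-\hat\tau\mathbf e,\ s^*\rangle,\qquad A_2=\langle r-\hat\tau\mathbf e,\ s\rangle.$$

Expand these using (1), and using $s[x]=0$ in case (B). In both cases,
$$A_1-A_2=c\,(\tau-\hat\tau).\tag{4}$$
In particular, the difference does not depend on which of the two vectors P1 holds.

> **Figure 1: Protocol Calibrate.**
>
> Start with $\hat\tau=0$. Let $\rho_0$ be the least power of two that is at least $dH$. For $\rho=\rho_0,\rho_0/2,\dots,1$:
>
> 1. P2 sends $A_2+\xi_2$, where $\xi_2\sim\mathcal N(\rho)$.
> 2. P1 replies with $y=A_1-(A_2+\xi_2)+\xi_1$, where $\xi_1\sim\mathcal N(\rho)$.
> 3. Both add the integer nearest to $y/\hat c$ to $\hat\tau$.

**Lemma 8.** *If $|\tau|\le dH$, then $|\tau-\hat\tau|\le\rho$ at the start of every round, and $\hat\tau=\tau$ at the end.*

*Proof.* If $|\tau-\hat\tau|\le\rho$, then (4) gives
$$|y/\hat c-(\tau-\hat\tau)|\le\rho(4\Delta+2\Gamma)/\hat c\le\rho/8.$$
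The new error is an integer of absolute value at most $\rho/8+1/2$. This is at most $\rho/2$ when $\rho\ge2$, and less than $1$ when $\rho=1$. □

### 5.3 Private Sparse Histograms

A *slot* for a string $x$ has two parts. P2's part is a uniform mask $\pi\in\{0,1\}^d$, and P1's part is $u=x\oplus\pi$. The parts also contain the two sides of $2dm^2$ pads, each long enough to transfer a label. A *dummy* is a slot for $0^d$ created by a server.

A *wire* is a nonempty set of slots, together with a string $u$ held by P1 and a mask $\pi$ held by P2. A single slot is a wire. A transfer *on a wire* uses one fresh pad from each of its slots. To *offer* messages $M_{t,a}$ on a wire, the servers run one transfer for each $t$, with messages $(M_{t,\pi_t},M_{t,\bar\pi_t})$ and choice $u_t$. If $u\oplus\pi=x$, then P1 receives $M_{t,x_t}$.

A wire is *blank* if all its slots are P2's dummies. It is *spoiled* if it contains one of P1's dummies. P2 knows which wires are blank, and P1 knows which are spoiled.

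> **Figure 2: Protocol Merge.**
>
> **Inputs:** Disjoint wires $L,R$, and a reference pair with $s[x]=0$.
>
> 1. For $\sigma\in\{L,R\}$, P2 draws $r_\sigma$ with independent entries $d\Gamma+2+\mathcal N(d)$. On wire $\sigma$, it offers as $M_{t,a}$ the two weights at position $t$, with the weight of $(t,\bar a)$ decreased by one. On a blank wire it decreases nothing.
>
>    P1 assembles what it receives into $w_\sigma$. On a spoiled wire it instead recovers both messages (Lemma 4) and takes their entrywise maximum, so that $w_\sigma=r_\sigma$.
> 2. For each $\sigma$, the servers run Calibrate (B) to obtain $\tau_\sigma$.
> 3. P2 draws a fresh mask $\pi$ and garbles
>    - $\mathcal C_{LR}$ if neither wire is blank;
>    - $\mathcal C_R(r_L,\tau_L)$ if only $L$ is blank;
>    - $\mathcal C_L(r_R,\tau_R)$ if only $R$ is blank;
>    - $\mathcal C_\emptyset(\pi)$ if both are blank.
>
>    It sends the header and offers each side's labels on that side's wire. On a blank wire, both messages at position $t$ are the label of the single block at $t$.
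> 4. If either wire is spoiled, P1 sets $u=0^d$. Otherwise it computes a generator of the kernel of the columns it holds, and sets $u_t=1$ exactly when $o_t\ne0$.
>
> **Output:** The wire $L\cup R$ with strings $(u,\pi)$.

> **Figure 3: The full protocol.**
>
> **Public parameters:** A universal hash function $h:\{0,1\}^d\to[T]$, where $T$ is the least power of two that is at least $n^2/\delta_1$. A table has $T$ rows. Each row has $Q=\lceil T(n+4\Delta)^2/\delta_1\rceil$ cells and one sketch. A cell holds a flag and the two parts of a slot, and cells are added by XOR. A sketch is a vector indexed by literals, added modulo $2(n+d\Gamma)+1$.
>
> 1. A client with input $x$ forms a table that is zero outside row $h(x)$. In that row the sketch is $v_x$, one uniformly chosen cell holds flag 1 and a slot for $x$, and the other cells are zero. It sends one additive share of the table to each server.
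> 2. Each server sums its shares. In every row it adds $\Delta+\mathrm{TDLap}(1/\varepsilon_1,\Delta)$ flagged dummies in uniformly chosen cells. P2 also adds to each sketch a fresh vector $s$ with independent $\mathcal N(d)$ entries.
> 3. The flags are opened to both servers. The sketches and P1's parts are opened to P1 only, and P2's parts to P2 only. A row is *active* if its number $\hat c$ of flagged cells is at least $k$.
> 4. For each active row, in parallel:
>    - (a) The servers run Calibrate (A), with the opened sketch as $s^*$.
>    - (b) P1 announces $m$ independent *chains*, each a uniform sequence of $m$ distinct flagged cells.
>    - (c) In every chain, the servers merge the first slot with the second, the result with the third, and so on.
> 5. P2 sends the final mask $\pi$ of every chain. For each active row, P1 takes the first unspoiled chain and outputs $(u\oplus\pi,\ \hat c-2\Delta)$.
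>
> If any step is undefined, the row is dropped.

For the analysis we use an *ideal execution*. In it, $h$ is conditioned to be injective on the inputs, and the slots of each row occupy distinct uniform cells. In Step 4 of Merge on unspoiled wires, P1 is handed $u=\pi$ if both wires are blank, and $u=x\oplus\pi$ otherwise, where $x$ is the row's string.

We call the chains *good* if every active row has an unspoiled chain, and every chain has at least two slots that are not P2's dummies.

**Lemma 9.** *The real and ideal executions are within statistical distance $3\delta_1$. In the ideal execution, the chains are good except with probability $\delta_1$. When they are good, the output consists of the strings of the active rows, with counts accurate to within $2\Delta$.*

See Appendix A.1 for the proof.

#### 5.3.1 The Privacy Guarantees

Fix a client $i$ and the inputs of all the others. In *world 1*, client $i$ holds $x$. In *world 0*, it shares the zero table. In both ideal executions we condition $h$ to be injective on the inputs of world 1; Lemma 9 applies to both.

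**Lemma 10.** *In the ideal execution, the view of P1's coalition before Step 5 can be augmented so that it is $(\varepsilon/2,3\delta_1)$-indistinguishable between the worlds, and determines $\mathrm{View}_{\mathrm{P1},i}$ by the same rule in both whenever the chains are good.*

**Lemma 11.** *The same statement holds for P2.*

See Appendices A.2 and A.3 for the proofs.

*Proof of Theorem 1.* By Lemmas 9–11, in each world the real view is within distance $4\delta_1$ of a fixed function of the augmented ideal view. The real views in the two worlds are therefore indistinguishable with parameters $\varepsilon/2$ and
$$3\delta_1+4\delta_1(1+e^{1/2})\le15\delta_1.$$
Passing through world 0 between two neighboring datasets gives $(\varepsilon,45\delta_1)$-DP, and $45\delta_1\le\delta$.

Accuracy follows from Lemma 9, since a string with at least $k$ holders has an active row.

All tables, labels and pads have size $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$. Each code is given by polynomially many linear equations, so garbling and decoding are linear algebra. A slot takes part in at most $m^2$ merges, with $2d$ transfers each, so its pads suffice. Running the chains in parallel takes $O(m\log\rho_0)=O(\lambda^2)$ rounds. □

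## 6 CONCLUSIONS AND OPEN QUESTIONS

Two semi-honest servers can find popular strings of any polynomial length with polylogarithmic error, in polynomial time and without computational assumptions, even when one of them colludes with the other clients.

Three gaps remain. We do not know whether the threshold can be lowered to the central bound $O(\log(1/\delta)/\varepsilon)$; the dependence on $\log d$ comes only from calibration. Our cost is polynomial in $1/\delta$, so it is superpolynomial for negligible $\delta$. Finally, the privacy argument needs exact calibration, which a malicious client could disturb, so malicious security requires further ideas.

## A MISSING PROOFS FROM SECTION 5

### A.1 Proof of Lemma 9

Distinct inputs collide under $h$ with probability at most $n^2/T\le\delta_1$. Each row has at most $n+4\Delta$ slots, so two slots share a cell with probability at most $T(n+4\Delta)^2/Q\le\delta_1$. Assume that neither happens.

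A row with $c$ clients has $c\le\hat c\le c+4\Delta$. Hence an active row has $c\ge k-4\Delta\ge2$ clients, all holding one string $x$, and there are at most $n$ active rows. The sketch does not wrap around, and $|s[x]|\le d^2\Gamma\le dH$. By Lemma 8, Calibrate (A) succeeds.

We claim that every unspoiled wire has $u=\pi$ if it is blank, and $u=x\oplus\pi$ otherwise. This holds for single slots. Suppose it holds for the inputs of a merge. Then $w_\sigma=r_\sigma$ on blank or spoiled wires, and $w_\sigma=r_\sigma-v_x$ on the others. By Lemma 8, $\tau_\sigma=r_\sigma[x]$.

If neither wire is spoiled, P1 receives the labels of $x$ on each nonblank side. By Lemma 7, using both parts when neither wire is blank, the code shortened to its labels is equivalent to $\mathcal C_\emptyset(x\oplus\pi)$. If both wires are blank, it is $\mathcal C_\emptyset(\pi)$. Equivalence preserves which outputs are nonzero, so by Lemma 6 P1 decodes the claimed $u$, except with probability $2^{-\nu}$.

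There are at most $nm^2$ merges, so decoding errors have total probability at most $\delta_1$. This proves the bound $3\delta_1$. The claim also gives the statement about the output.

Finally, each server's dummies form at most a $2\Delta/k\le1/(16m)$ fraction of an active row. A chain is therefore spoiled with probability at most $1/16$. Any given $m-1$ of its positions all hold P2's dummies with probability at most $(16m)^{-(m-1)}$. Since $m\ge7$, the chains fail to be good with probability at most
$$n\big(16^{-m}+m^2(16m)^{-(m-1)}\big)\le n2^{-m}\le\delta_1.\qquad\square$$

### A.2 Proof of Lemma 10

Fix $h$. The share that client $i$ sends to P1 is uniform. P2's opening message is determined by P1's shares, its dummies and the opened values. So it suffices to consider the opened values and the later messages. Rows other than $h(x)$ run independently and have the same law in both worlds, so we consider only row $h(x)$.

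Call a slot *hidden* if it was created by P2 or by client $i$. By Lemma 2, the number of hidden slots is $(\varepsilon_1,\delta_1)$-indistinguishable between the worlds. Condition on a value of this number that is possible in both. Such a value is at least one.

Define the *pivot* to be client $i$'s slot in world 1, and a uniformly chosen hidden slot in world 0. The occupied cells, the location of the pivot, and P1's parts of all slots have the same joint law in both worlds.

Call a wire *closed* if all its slots are hidden, and *open* otherwise. Open wires are never blank, and closed wires are never spoiled. A closed wire without the pivot is blank in both worlds. Call a closed wire with the pivot *critical*: it is nonblank in world 1 and blank in world 0.

Augment the view with the location of the pivot, the masks of all open wires, and both messages of every transfer on an open wire. The transcript of such a transfer can be simulated from both messages, by sampling the unknown parts of its pads. By Lemma 4(1), a transfer on a closed wire can be simulated from the message received. We may therefore replace transcripts by these messages.

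We now generate the rest of the augmented view in order. Call a step *noisy* if its two conditional laws are $(\varepsilon_0,\delta_0)$-indistinguishable. P1's own coins, including the chains, have the same law in both worlds.

**The sketch.** It equals $s+cv_x$, and $c$ differs by one between the worlds. Since $\|v_x\|_1=d$, this step is noisy.

**The weights.** On an open wire the coalition learns $r_\sigma$. On a closed wire without the pivot it receives $r_\sigma$. On a critical wire it receives $r_\sigma-v_x$ in world 1 and $r_\sigma$ in world 0, which is a noisy step.

**Calibration.** The target $\tau$ equals $s^*[x]$ or $w_\sigma[x]$, so it is determined by the history and the fixed string $x$. So is $A_1$. By (4), P2's message is
$$A_1-c(\tau-\hat\tau)+\xi_2.$$
By Lemma 8, its center moves by at most $\rho$ between the worlds. Each round is thus a noisy step.

**The garbled code.** We show that the header, the labels seen, the new string $u$, and the new mask when it is revealed have exactly the same conditional law in both worlds. The merged wires are disjoint, so at most one is critical. By symmetry there are three cases.

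*Case 1: neither wire is critical.* The two wires have the same blank status in both worlds. The history determines $r_L,r_R,\tau_L,\tau_R$ in the same way in both. So P2 behaves identically.

*Case 2: $L$ is critical and $R$ is open.* The new wire is open, so we reveal $\pi$, which determines the new $u$. The coalition sees the header, all right labels, and one left label for each position.

In world 1, the corresponding shortened code is $\mathcal C_{LR}|_{L=x}$. By Lemma 7(1), it is equivalent to $\mathcal C_R(w_L,\tau_L)$, because $w_L=r_L-v_x$. In world 0, the code is $\mathcal C_R(r_L,\tau_L)=\mathcal C_R(w_L,\tau_L)$. By Lemma 6, the laws agree.

*Case 3: $L$ is critical and $R$ is closed.* Then $R$ is blank, and the new mask $\pi$ is not revealed.

In world 1, the shortened code is $\mathcal C_L(r_R,\tau_R)|_{L=x}$. By Lemma 7(2), it is equivalent to $\mathcal C_\emptyset(u)$ with $u=x\oplus\pi$. In world 0, the code is $\mathcal C_\emptyset(u)$ with $u=\pi$. In both worlds $u$ is uniform, so by Lemma 6 the laws agree. Before Step 5, the hidden mask is used again only to order the messages of an offer, whose effect is covered above.

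**Composition.** The number of noisy steps is at most
$$1+2m^2+(2m^2+1)(1+\log_2\rho_0)=O\big(\lambda^2(\lambda+\log C)\big).$$
This is at most $J=C\lambda^3$ when $C$ is large enough. By Lemma 3 with $\delta'=\delta_1$, these steps together are $(\varepsilon_1,2\delta_1)$-indistinguishable. Composing with the number of hidden slots gives $(\varepsilon/2,3\delta_1)$.

If the chains are good, each contains a slot that is neither P2's dummy nor client $i$'s. Every final wire is then open, in every row. Including the masks of open wires in all rows, the augmented view contains the masks sent in Step 5. It therefore determines the rest of the view and the output. □

### A.3 Proof of Lemma 11

As before, it suffices to consider the opened values and later messages in row $h(x)$. Now call a slot hidden if it was created by P1 or by client $i$. The number of hidden slots is $(\varepsilon_1,\delta_1)$-indistinguishable between the worlds. Given this number, the occupied cells and P2's parts have the same law in both.

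P2's coins have the same law in both worlds, and so does the set of its own dummies. After Step 3 it receives three kinds of messages.

**The chains.** These are uniform given the occupied cells.

**The transfers.** On a wire with a hidden slot, P1's message is uniform by Lemma 4(3). A wire without hidden slots is unspoiled, and has the same blank status in both worlds. Its choice string is $\pi$ if it is blank and $x\oplus\pi$ otherwise. So P1's message has the same law in both worlds.

**Calibration.** The target $\tau$ equals $s[x]$ or $r_\sigma[x]$, so it is determined by P2's coins and $x$. By (4), whether or not the wire is spoiled, P1's reply is
$$c(\tau-\hat\tau)-\xi_2+\xi_1.$$
Its center moves by at most $\rho$ between the worlds, and $\xi_1$ is fresh. Each round is thus a noisy step.

There are at most $J$ noisy steps, so composition gives $(\varepsilon/2,3\delta_1)$ as in Appendix A.2.

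If the chains are good, the output consists of the strings of the active rows with counts $\hat c-2\Delta$. Each active row contains a client other than $i$, so the coalition knows its string. Its view therefore determines the output. □
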